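# Winner Determination in Reverse Auctions with Integer Units and Free Disposal: A Counting Proof of the Greedy Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer who procures goods in bundles faces an $\mathcal{NP}$-hard choice of winners. Sandholm, Suri, Gilpin, and Levine showed that, with integer units, free disposal, and no XOR-constraints, a greedy buyer pays at most $1+\ln N$ times the optimum, where $N$ is the number of units demanded. They also stated the ratio $1+\ln N'$, where $N'$ is the number of units in the largest ask, but omitted its proof as complex. Under the same assumptions, we prove both bounds by one short counting argument: divide each price in an optimal solution by $1,2,3,\ldots$, sort the quotients, and observe that they dominate the unit prices that the greedy buyer pays. The proof needs no auxiliary lemma, averaging, linear programming, or assignment of units to optimal asks.

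We also derive that paper's two feasibility theorems from a single encoding of satisfiability. Feasibility is $\mathcal{NP}$-complete for reverse auctions with XOR-constraints, and for auctions and reverse auctions without free disposal. Both results extend to exchanges if a designated bid is required to win.

### Categories and Subject Descriptors

F.2 [**Theory of computation**]: Analysis of algorithms and problem complexity; J.4 [**Computer applications**]: Economics

## 1. INTRODUCTION

In a combinatorial reverse auction, sellers quote prices for bundles, and a buyer looks for the cheapest set of bundles that meets her demand. Sandholm, Suri, Gilpin, and Levine [13] classified the complexity of this market and its relatives. Their main positive result is that, with free disposal and integer units, a greedy algorithm achieves a logarithmic ratio even when many units of each item are demanded. They prove the ratio $1+\ln N$ (Proposition 2.3 of [13]) and announce the ratio $1+\ln N'$ (footnote 4 of [13]).

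These bounds have a long history. The single-unit case is set covering [10, 12, 1]. The bound in terms of the largest ask goes back to Dobson [5], and to Wolsey [16], who treated submodular covering by linear programming duality. Existing elementary proofs take one of two routes. *Averaging* over an optimal solution is short, but yields the bound in terms of $N$ [14, 13]. *Charging* the greedy payments to individual optimal asks yields the bound in terms of $N'$, but in the multi-unit case it must keep track of which ask pays for what [2, 15, 4].

In this paper we replace both routes with a count. When $R$ units are missing, at least $R$ numbers in one fixed list are as large as the current greedy unit price. Both bounds follow by adding up the list. The bounds are known; our contribution is the proof, which we have not seen elsewhere. The list is the table of quotients from D'Hondt's apportionment method. Related ideas appear in the comparison of price histograms for min-sum set cover [6], and in bounding how much an optimal set can cover at a given price level in dynamic set cover [9].

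We first prove the approximation result and compare the proof with earlier ones. We then turn to the two feasibility theorems of [13].

## 2. THE MARKETS AND THEIR COMPLEXITY

Section 2.1 contains the main proof and relies on no outside result. Sections 2.2–2.4 rely only on the $\mathcal{NP}$-completeness of SAT, the problem of deciding whether a Boolean formula in conjunctive normal form has a satisfying assignment [3, 11].

### 2.1 Reverse Auctions

**Definition 1.** *A buyer demands $u_i$ units of each item $i\in\{1,\ldots,m\}$. Ask $j\in\{1,\ldots,n\}$ offers $\lambda_j^i$ units of each item $i$, for a total real price $p_j\ge 0$. All $u_i$ and $\lambda_j^i$ are nonnegative integers. The winner determination problem with free disposal is*

$$\min \sum_{j=1}^n p_jx_j \quad \text{s.t.}\quad \sum_{j=1}^n \lambda_j^i x_j\ge u_i\ \ (i=1,\ldots,m),\qquad x_j\in\{0,1\}.$$

*We write $N=\sum_i u_i$ and $N'=\max_j\sum_i\lambda_j^i$, and assume $N\ge1$.*

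Given a set $G$ of accepted asks, let

$$F_i=\max\Big\{0,\ u_i-\sum_{j\in G}\lambda_j^i\Big\},\qquad R=\sum_i F_i,\qquad r_j=\sum_i\min\{\lambda_j^i,F_i\}\quad (j\notin G).$$

Thus $R$ units are missing, and accepting ask $j$ lowers $R$ by exactly $r_j$. Clearly $r_j\le d$, where $d=\min\{N,N'\}$. The greedy algorithm of [13] is the following.¹

**Algorithm 2.1.**

> Start with $G=\emptyset$.
>
> While $R>0$:
> - If no $j\notin G$ has $r_j>0$, return INFEASIBLE.
> - Among the $j\notin G$ with $r_j>0$, add to $G$ one that minimizes $p_j/r_j$.
>
> Return $G$.

**Theorem 2.1.** *Consider a reverse auction as in Definition 1 (integer units, free disposal, no XOR-constraints). If it is feasible, with optimal cost $OPT$, then Algorithm 2.1 returns a solution of cost at most*

$$\Big(1+\frac12+\cdots+\frac1d\Big)\,OPT\ \le\ \big(1+\ln\min\{N,N'\}\big)\,OPT.$$

*If it is not feasible, the algorithm returns INFEASIBLE.*

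**Proof.** The algorithm accepts at most $n$ asks and returns $G$ only when $G$ is feasible, which proves the last claim. So let $O$ be an optimal set of asks. At any time, $\sum_{j\in O\setminus G}\lambda_j^i\ge F_i$, because $O$ is feasible. This stays true when each term is capped at $F_i$, since either no term changes or some term becomes $F_i$. Summing over items gives

$$\sum_{j\in O\setminus G} r_j\ \ge\ R. \tag{1}$$

In particular, the algorithm does not return INFEASIBLE.

List the numbers

$$\frac{p_j}{1},\ \frac{p_j}{2},\ \ldots,\ \frac{p_j}{d}\qquad (j\in O),$$

keeping repetitions, and sort them as $q_1\ge q_2\ge\cdots$.

Suppose an iteration starts with $R$ units missing and buys $r$ of them at unit price $\gamma$. By the greedy rule, each $j\in O\setminus G$ contributes $r_j$ entries that are at least $\gamma$, namely $p_j/k$ for $1\le k\le r_j$. By (1), that makes at least $R$ entries, so $q_R\ge\gamma$. Hence the iteration costs

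$$r\gamma\ \le\ q_R+q_{R-1}+\cdots+q_{R-r+1}.$$

The next iteration starts with $R-r$ units missing, so no entry is used twice. The total cost is therefore at most the sum of the list, which is $(1+\frac12+\cdots+\frac1d)\,OPT$. □

For an example, let the buyer demand two units of one item. One ask offers one unit at price 1, and another offers two units at price 3. The second ask alone is optimal, so the list is $q_1=3$, $q_2=3/2$. The algorithm first pays $1\le q_2$ and then $3\le q_1$.

**Remark (integer units).** The definition in [13] permits real quantities, although the proof there enumerates the units and so treats them as integers. Without that assumption the bound is false. Halve every quantity in the example. Then $N=N'=1$, so the claimed ratio is 1, yet the algorithm still pays 4 against an optimum of 3. If all quantities are multiples of $1/D$, rescaling them does not affect the greedy choices, and Theorem 2.1 gives the ratio $1+\ln(D\min\{N,N'\})$.

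**Remark (comparison with earlier proofs).** The averaging proof [14, 13] also rests on (1). It orders the units, gives each a weight, and averages over $O$ to obtain $\gamma\le OPT/R$. If only the ratio $1+\ln N$ is wanted, that argument can be written about as briefly as ours. However, averaging forgets the sizes of the asks, so the ratio $1+\ln N'$ has called for a different analysis.

That second analysis is what the count removes. With single units, one can charge each item to an optimal ask containing it. With multiple units, an optimal ask may already have been accepted while its items are still in demand, and the greedy rule says nothing about such an ask. Chuzhoy and Naor [2], working with capacitated covering, maintain an assignment to the optimal sets and revise it at every iteration. Wan et al. [15] decompose the greedy cost among the optimal sets through differences of marginal values. The recent short proof of Dijkstra, Zverovich, and Gagarin [4, Theorem 2] covers $k$-tuple domination, a special case of Theorem 2.1 with unit prices. It repairs a published gap caused by exactly this issue, using a two-index cost function and three lemmas.

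Our proof never decides which optimal ask pays for which unit. The list is fixed in advance, and the only information carried from one iteration to the next is the integer $R$.

**Remark (submodular covering).** The same count proves Wolsey's bound [16]. Let $f$ be an integer-valued, nondecreasing, submodular function on the subsets of a finite set $J$, with $f(\emptyset)=0<f(J)$. Given nonnegative prices, we seek a cheapest $G$ with $f(G)=f(J)$. Put $R=f(J)-f(G)$, $r_j=f(G\cup\{j\})-f(G)$, and $d=\max_j f(\{j\})$. Submodularity gives $r_j\le d$ and $\sum_{j\in O\setminus G}r_j\ge f(G\cup O)-f(G)=R$, which is (1). The rest of the proof is unchanged.

¹ We correct two misprints in the pseudocode of [13]: $F_i$ should not drop below zero, and the residual size of ask $j$ should be computed from $\lambda_j$ rather than from the ask just accepted. We also skip asks with $r_j=0$, which amounts to reading their ratio as $+\infty$. The ratio $O(\ln m)$ that [13] mentions with a citation concerns a different algorithm, and we do not treat it.

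### 2.2 XOR-Constraints

An *XOR-constraint* between two asks forbids accepting both. As in [13], a seller may place such constraints on any pairs of her asks.

Theorems 2.6 and 2.7 of [13] are proved from EXACT COVER BY 3-SETS [8]. Those proofs are short, but that problem is itself a market without free disposal, so its hardness already contains the difficulty. We start directly from SAT instead. The devices are standard: the conflicts between literal occurrences come from Karp's reduction to CLIQUE [11], and the dummy items come from Fujishima, Leyton-Brown, and Shoham [7].

From here on, all numerical data are rationals written in binary. Every problem below is then in $\mathcal{NP}$, with the set of winners as a certificate, so we prove only hardness.

**Theorem 2.2.** *It is $\mathcal{NP}$-complete to decide whether a reverse auction with XOR-constraints is feasible, even with one unit of each item, one item per ask, and all prices equal to 1.*

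**Proof.** Given a formula, create one item for each clause. For each literal $\ell$ of each clause $C$, a single seller submits an ask $(C,\ell)$ that offers item $C$ at price 1. Say that two asks *clash* if their literals are negations of each other, and put an XOR-constraint on each clashing pair.

Given a satisfying assignment, choose one true literal in each clause. The corresponding asks supply each item exactly once and do not clash. Conversely, the literals of a feasible set of asks can all be made true together, and they include a literal of every clause. □

### 2.3 Lack of Free Disposal

Without free disposal, the constraints are $\sum_j\lambda_j^ix_j=u_i$ for every item $i$. An auction maximizes $\sum_j p_jx_j$ under these constraints and a reverse auction minimizes it, so the two have the same feasibility problem.

**Theorem 2.3.** *It is $\mathcal{NP}$-complete to decide whether an auction or a reverse auction without free disposal is feasible, even with one unit of each item, no XOR-constraints, and all prices equal to 1.*

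**Proof.** Take the instance above and replace each XOR-constraint by a new dummy item. Include that item in the two clashing asks, and add a filler ask that offers it alone at price 1. There are at most quadratically many new items and asks.

A feasible solution supplies every clause item and contains no clashing pair, so the formula is satisfiable. Conversely, if the formula is satisfiable, choose one ask per clause without clashes. These asks supply each clause item exactly once and each dummy item at most once. Fillers supply the remaining dummy items. □

An approximation algorithm must return a feasible solution whenever there is one. Hence, unless $\mathcal P=\mathcal{NP}$, the markets of Theorems 2.2 and 2.3 admit no polynomial-time approximation within any ratio.

### 2.4 Exchanges

In an exchange, quantities and prices are signed, with positive values for buying and negative values for selling. The goal is to maximize the surplus $\sum_jp_jx_j$ subject to $\sum_j\lambda_j^ix_j\le0$ for each item $i$. Without free disposal, these constraints are equalities.

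Rejecting every bid always satisfies these constraints, as well as any XOR-constraints. The statements in [13] that feasibility is hard for exchanges therefore need a condition that excludes the empty trade. Either of the following two conditions suffices.

**Corollary 2.4.** *Consider exchanges with free disposal and XOR-constraints, or exchanges with neither. In each class, it is $\mathcal{NP}$-complete to decide whether some feasible solution accepts a designated bid. It is also $\mathcal{NP}$-complete to decide whether some feasible solution has positive surplus. Both claims hold with integer prices and all quantities in $\{-1,0,1\}$.*

**Proof.** Take the reverse auction from Theorem 2.2 or Theorem 2.3, respectively. Turn each of its $n$ asks into a selling bid with price $-1$. Add a designated bid that buys one unit of every item at price $n+1$. The feasible solutions that accept this bid correspond exactly to the feasible solutions of the reverse auction. Moreover, a solution has positive surplus if and only if it accepts this bid. □

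## 3. CONCLUSIONS

For reverse auctions with integer units, free disposal, and no XOR-constraints, the greedy guarantee follows from one observation. With $R$ units missing, the greedy unit price is at most the $R$-th largest quotient $p_j/k$ of an optimal solution. This gives, in a single argument, both the ratio proved in [13] and the sharper ratio announced there. It also gives Wolsey's bound for integer-valued submodular covering.

The feasibility theorems of [13] follow from one encoding of SAT. For exchanges they hold when a designated bid must win or the surplus must be positive.
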